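\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Online Survival Analysis beyond Proportional Hazards:\\ Minimax Regret under the Time-Varying Cox Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Survival bandits assign treatments sequentially while outcomes are delayed and right censored. Xu, Lu and Song gave a regret bound of $\tilde O(d\sqrt T)$ for this problem, assuming proportional hazards and linear growth of the smallest eigenvalue of the information matrix. We remove both assumptions and determine the optimal rate. The Cox coefficient may be any bounded path of finite $p$-variation in survival time, the covariates may be any bounded fixed sequence, and each subject needs only a constant probability of complete follow-up. For every $p<4$, a new algorithm has regret $\tilde O(\sqrt{dT\min\{\log K,d\}})$ with $K$ actions, up to terms of lower order in $T$. For general $p$ its regret is $\tilde O(\sqrt{d^{k}T\min\{\log K,d\}})$, where $k=\max\{1,\lfloor p/2\rfloor\}$. A lower bound matches this rate up to a factor $\log^{3/2}T$ for all large $T$, all $K$, and all $p\notin\{4,6,8,\dots\}$.
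\end{abstract}

\noindent\textbf{Keywords:} Survival Analysis $\cdot$ Contextual Bandits $\cdot$ Non-Proportional Hazards $\cdot$ Staggered Entry $\cdot$ Minimax Regret

\section{Introduction}

In many clinical trials and retention experiments, the outcome is the time until an event. Subjects enroll one after another, so earlier outcomes can guide later assignments. Xu, Lu and Song \cite{xu} formulated this task as a contextual bandit under the Cox proportional hazards (PH) model \cite{cox}. Their main theorem bounds the regret of Epsilon-Greedy, UCB and Thompson Sampling by $\tilde O(d\sqrt T)$. It assumes that the information matrix produced by the algorithm has smallest eigenvalue at least $\kappa t/d$ after $t$ rounds.

Treatment effects, however, often change during follow-up. Surgery, for example, can raise the hazard at first and lower it later. Such changes alter the decision problem. Take a unit baseline hazard on $[0,1]$, and a scalar coefficient equal to $1$ on the first half of this interval and $-1$ on the second. The cumulative hazard of a feature $x$ is then $\cosh x$, so the best of the features $\{-1,0,1\}$ is $0$. The greedy, UCB and Thompson rules of \cite{xu} maximize a convex function of the feature, so none of them ever strictly prefers this action.

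Three difficulties arise once the coefficient varies. First, the parameter is an entire path, and a plug-in estimate of the survival curve carries its nonparametric bias. Second, bias corrections are unstable at subjects of high leverage, which cannot be ruled out without assumptions on the covariates. Third, under staggered entry the data available for a decision depend on earlier decisions and outcomes.

Our contributions are as follows.

\textbf{A smaller regret bound in a larger model.} For coefficient paths of finite $p$-variation with $p<4$, we obtain regret $\tilde O(\sqrt{dT\min\{\log K,d\}})$ plus lower-order terms, with no eigenvalue condition. The class includes proportional hazards, change points, and H\"older paths of any order above $1/4$. For polynomially many actions, the leading term improves on \cite{xu} by a factor $\sqrt d$.

\textbf{Square-root regret for every finite $p$.} Rougher paths do not change the exponent of $T$. They replace $d$ by $d^{\lfloor p/2\rfloor}$. The proof rests on a finite-sample confidence band for a conditional survival curve.

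\textbf{Matching lower bounds.} These powers of $d$ and the dependence on $K$ are necessary. In particular, the bound $\tilde O(d\sqrt T)$, uniform in $K$, is attainable for large $T$ when $p<4$, and is attained by no algorithm when $p>4$.

\section{Related Work}
Three lines of research bear on our results.

\paragraph{Bandits with Survival Outcomes}
The closest work is \cite{xu}, whose protocol and regret we adopt. Wu and Wager \cite{wu} and Anderer, Bastani and Silberholz \cite{anderer} also build bandit algorithms on proportional hazards. Cui and Papanicolaou \cite{cui} obtain logarithmic regret from Kaplan--Meier estimates in a model without covariates. Both \cite{xu} and \cite{cui} list extensions beyond proportional hazards as future work. We know of no earlier regret bound for the contextual model with time-varying coefficients.

\paragraph{Time-Varying Coefficients and Functional Estimation}
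Offline estimation of smooth time-varying Cox coefficients goes back to Zucker and Karr \cite{zucker} and to the histogram sieve of Murphy and Sen \cite{murphy}. Within each time bin we use the sample-split Taylor estimator of Koltchinskii and Li \cite{kl}, here with an order that grows with $T$. The smoothness threshold $1/4$ is familiar from quadratic functionals \cite{br}. Our lower bound uses moment-matching priors on many short intervals, an idea found in \cite{lns}. We combine it with a product action set of the kind used for linear bandits \cite{dani}.

\paragraph{Linear Bandits and Delayed Reward}
Our layered elimination is due to Auer \cite{auer}. It gives $\sqrt{dT}$ rates in linear models \cite{chu} and, with an eigenvalue condition, in generalized linear models \cite{llz}. Additive delay penalties for parametric bandits appear in \cite{howson,szm}. Our counting uses determinant arguments as in \cite{aps}. The largest subset with uniformly small leverage was used for private estimation by Brown, Hopkins and Smith \cite{bhs}. We bound how fast this subset grows in an online design.

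\section{Offline Cox Model with Time-Varying Coefficients}\label{sec:off}
We begin with estimation from independent subjects whose features are fixed. For $s\le\tau_0$, a subject with feature $x\in\R^d$ has cumulative hazard and survival function
\begin{equation}\label{eq:model}
\Lambda(s\mid x)=\int_0^s e^{x^\top\beta(u)}\,\Lambda_0(du),\qquad S(s\mid x)=e^{-\Lambda(s\mid x)}.
\end{equation}
The unknown baseline $\Lambda_0$ is continuous and nondecreasing, and we identify it with a measure. For $p\ge1$, the path $\beta$ has \emph{$p$-variation at most $V$} if $\sum_j\|\beta(u_j)-\beta(u_{j-1})\|_2^p\le V^p$ for every finite increasing sequence in $[0,\tau_0]$. The PH model is the case $V=0$. A H\"older path of order $1/p$ has finite $p$-variation.

Throughout, $T\ge2$ is the number of rounds, and
\[
k=\max\{1,\lfloor p/2\rfloor\},\qquad \gamma=\min\Big\{1,\frac{k+1}p\Big\}>\frac12,\qquad D=\sum_{n=0}^k d^n,\qquad r=\lceil\log_2T\rceil .
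\]
The procedure uses three large integer constants $c_1,c_2,c_3$, which the proofs fix in that order. We lift features by
\[
\phi(x)=(k+1)^{-1/2}\,(1,x,x^{\otimes2},\dots,x^{\otimes k})\in\R^D .
\]
Subject $i$ has feature $X_i$, lifted feature $z_i=\phi(X_i)$, event time $Y_i$ and censoring time $C_i$. For a set $J$ of subjects, put $G_J=\mathrm{Id}+\sum_{i\in J}z_iz_i^\top$.

Let $N=c_2Dr^2$, fix an integer $M\ge N$, and put $h=N/M$. We say that $J$ \emph{covers} $x$ if $\phi(x)^\top G_J^{-1}\phi(x)\le1/M$. We call $J$ \emph{balanced} if it covers $X_i$ for every $i\in J$. The estimator uses a \emph{grid sample} of $M$ subjects and a disjoint balanced set $J$.

\textbf{Binning.} Let $s_0=0$, and let $s_j$ be the $(jN)$-th observed event time of the grid sample in $[0,\tau_0]$, for as long as it exists. This gives bins $I_j=(s_{j-1},s_j]$ for $j=1,\dots,m$, where $m\le1/h$. The risk set of bin $j$ is $\mathcal R_j=\{i\in J:Y_i\wedge C_i>s_{j-1}\}$.

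\textbf{Local regression.} The logarithm of the hazard accumulated in one bin is nearly linear in $\phi(x)$. Accordingly, define
\[
\Psi_j(\theta)=\theta+\sum_{i\in\mathcal R_j}z_ie^{z_i^\top\theta},\qquad F_{j,x}(u)=\exp\{\phi(x)^\top\Psi_j^{-1}(u)\}.
\]
The map $\Psi_j$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism of $\R^D$. Thus $F_{j,x}(u)$ is the prediction of a ridge Poisson regression with sufficient statistic $u$.

\textbf{Bias correction.} Give each subject an independent uniform label in $\{0,\dots,r\}$, and set
\[
U_{j,n}=\frac{r+1}{h}\sum_{i\in\mathcal R_j}z_i\,\mathbf 1\{Y_i\in I_j,\ Y_i\le C_i,\ i\text{ has label }n\}.
\]
Writing $F^{(n)}_{j,x}$ for the $n$-th derivative, define
\begin{equation}\label{eq:taylor}
\tilde F_j(x)=\sum_{n=0}^r\frac1{n!}F^{(n)}_{j,x}(U_{j,0})\,[U_{j,1}-U_{j,0},\dots,U_{j,n}-U_{j,0}].
\end{equation}
Let $\hat F_j(x)$ be the projection of $\tilde F_j(x)$ onto $[0,c_1]$. Our estimator is
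\begin{equation}\label{eq:est}
\hat S(s\mid x)=\exp\Big\{-h\sum_{j:\,s_j\le s}\hat F_j(x)\Big\}.
\end{equation}

\textbf{Remark.} \textit{(Computational Complexity)} By polarization, each term of \eqref{eq:taylor} is a combination of at most $2^r\le2T$ directional Taylor coefficients. These are found by inverting $\Psi_j$ as a power series in one variable. Beyond one strongly convex minimization per bin, the number of exact arithmetic operations is polynomial in $T$ and $D$.

\section{Online Survival Bandits}\label{sec:on}
Subject $t\in[T]$ enters at calendar time $\tau_t$, where $\tau_1\le\dots\le\tau_T$. The learner sees features $X_t(a)\in\R^d$ for $K\ge2$ actions and chooses $a_t$. Action $a$ has a potential event time $Y_t(a)$ following \eqref{eq:model}, and a potential censoring time $C_t(a)$. We drop the argument for the chosen action. The pair $(Y_t\wedge C_t,\mathbf 1\{Y_t\le C_t\})$ is revealed at calendar time $\tau_t+Y_t\wedge C_t$. In particular, the subject's record on $[0,\tau_0]$ is complete by time $\tau_t+\tau_0$.

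The value of a feature $x$ is $f(S(\cdot\mid x))$. Here $f$ is a known functional on nonincreasing maps $[0,\tau_0]\to[0,1]$ that is $1$-Lipschitz in the supremum norm. Examples are the survival probability $S(\tau_0)$ and the normalized restricted mean $\tau_0^{-1}\int_0^{\tau_0}S$.

Let $K'=\min\{K,(3T)^d\}$ and $\iota=\log(K'T)$. If $K>K'$, the learner keeps in each round only a maximal $1/T$-separated subset of the features. For features in the unit ball, this subset has at most $K'$ elements.

\subsection{Selection of the Estimation Sample}
Enlarging $J$ can only decrease $G_J^{-1}$, so a union of balanced sets is balanced. Every set $P$ therefore has a largest balanced subset, its \emph{core}, and the core increases with $P$. It is computed by repeatedly deleting a subject whom the remaining set does not cover.

The algorithm has layers $\ell=1,\dots,r$. Layer $\ell$ uses the definitions of Section~\ref{sec:off} with
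\begin{equation}\label{eq:M}
M=M_\ell=\Big\lceil c_3\big(r\iota\,4^\ell+D^3r^5\,2^\ell+V^pD^2r^3\,2^{\ell/\gamma}\big)\Big\rceil .
\end{equation}
It maintains a grid sample, a pool $P_\ell$, and the core $J_\ell$ of $P_\ell$. All three are initially empty.

Each subject $i$ is assigned to one layer at entry. It is \emph{processed} at the start of the first round $t$ with $\tau_t\ge\tau_i+\tau_0$, in order of entry. The first $M_\ell$ processed subjects of layer $\ell$ form its grid sample. A later subject $i$ is added to $P_\ell$ if
\begin{equation}\label{eq:admit}
z_i^\top G_{J_\ell}^{-1}z_i>1/(2M_\ell),
\end{equation}
and the core is then updated. Otherwise its record is discarded. None of these steps looks at an outcome.

\subsection{Exploration by Layered Elimination}
In round $t$, start at $\ell=1$ with all retained actions active.
\begin{enumerate}
\item If $J_\ell$ fails to cover $X_t(a)$ for some active $a$, play the first such action, assign subject $t$ to layer $\ell$, and end the round.
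\item Otherwise compute $f(\hat S(\cdot\mid X_t(a)))$ for each active $a$, using the grid sample and core of layer $\ell$. Deactivate the actions whose estimates are more than $2\cdot2^{-\ell}$ below the largest. Repeat with $\ell+1$.
\end{enumerate}
Since $\|\phi(x)\|_2^2\ge1/(k+1)>1/M_\ell$, an empty core covers nothing. Hence the second step occurs only when the grid sample is complete and $M_\ell<T$. As $M_r>T$, every round ends by layer $r$.

\section{Theory}
We measure performance by
\[
\Reg(T)=\sum_{t=1}^T\E\Big[\max_a f\big(S(\cdot\mid X_t(a))\big)-f\big(S(\cdot\mid X_t(a_t))\big)\Big].
\]

\begin{assumption}\label{as}(Design, Follow-up and Variation)
\begin{itemize}
\item[a.] The entry times and features are fixed in advance, with $\|X_t(a)\|_2\le1$. At most $W$ subjects enter in any interval $[\tau,\tau+\tau_0)$.
\item[b.] Potential outcomes are independent across subjects. For each $(t,a)$, the times $Y_t(a)$ and $C_t(a)$ are independent, and $\Pp(Y_t(a)\wedge C_t(a)\ge\tau_0)\ge q>0$.
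\item[c.] We have $\sup_s\|\beta(s)\|_2\le B$, and $\beta$ has $p$-variation at most $V$.
\end{itemize}
\end{assumption}
The learner knows $T,p,V,B,q$. It does not know $W$, the future features, or the censoring laws, which may differ across subjects and actions. Exogenous random features and arrivals are covered by conditioning. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $(p,B,q)$, and $c_1,c_2,c_3$ also depend only on these.

We first state the guarantee for the offline estimator.

\begin{theorem}[Confidence Band]\label{thm:band}
In the setting of Section~\ref{sec:off}, suppose that Assumption~\ref{as} holds, $N\le M\le T$, and $J$ is balanced with $|J|\le8DrM$. Let $\mathcal X$ be a fixed set of at most $K'$ points of the unit ball, all covered by $J$. With probability at least $1-3T^{-3}$,
\[
\max_{x\in\mathcal X}\sup_{s\le\tau_0}|\hat S(s\mid x)-S(s\mid x)|\lesssim\sqrt{\frac{r\iota}M}+\frac{D^3r^5}M+\sqrt{Dr}\,\Big(\frac{V^pDr^2}M\Big)^\gamma .
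\]
\end{theorem}
The proof is in Appendix~\ref{app:band}. Because $\gamma>1/2$, the bias caused by the variation of $\beta$ decays faster in $M$ than the stochastic error. This leads to the main result.

\begin{theorem}[Regret Bound]\label{thm:upper}
Under Assumption~\ref{as}, the algorithm of Section~\ref{sec:on} satisfies
\[
\Reg(T)\lesssim\sqrt{d^kT\iota}\,\log T+\big(V^pd^{3k}\log^5T\big)^\gamma\,T^{1-\gamma}+d^{4k}\log^7T+d^kW\log T .
\]
If every suboptimal action in every round loses at least $\Delta\in(0,1]$ in value, the first two terms may be replaced by
\[
d^k\iota\,\Delta^{-1}\log^2T+V^pd^{3k}\Delta^{1-1/\gamma}\log^5T .
\]
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a constant $c_4$ depending only on $p$ with the following property. Let $d\ge k$, $K\ge2$ and $T\ge c_4d^{5k}$. If $p\ge4$, suppose also that $V\ge4d^4T^{1/p-1/(2k)}$. Then, for every algorithm, there is an instance of Assumption~\ref{as} with $B=W=\tau_0=1$, $q=e^{-e}$ and $f(S)=S(1)$ on which
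\[
\Reg(T)\gtrsim\sqrt{d^kT\min\{\log K,d\}} .
\]
This holds even with the known baseline $\Lambda_0(s)=s$, no censoring before $\tau_0$, and $\|\beta(s)-\beta(s')\|_2\le V|s-s'|^{1/p}$.
\end{theorem}
The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\textbf{Remark.} \textit{(Minimax Rate)} Let $p\notin\{4,6,\dots\}$, $V>0$, $B\ge1$ and $q\le e^{-e}$. Suppose that $T$ exceeds a suitable polynomial in $d,W,V,1/V$, whose degree depends on $p$. Then the conditions on $T$ and $V$ in Theorem~\ref{thm:lower} hold, and the first term of Theorem~\ref{thm:upper} dominates. Since $\iota\lesssim\min\{\log K,d\}\log T$, the two bounds agree up to $\log^{3/2}T$. The resulting rates are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $1\le p<4$ & $4<p<6$ & $2k<p<2k+2$\\
\midrule
$K=2$ & $\sqrt{dT}$ & $d\sqrt T$ & $d^{k/2}\sqrt T$\\
$K\ge2^d$ & $d\sqrt T$ & $d^{3/2}\sqrt T$ & $d^{(k+1)/2}\sqrt T$\\
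\bottomrule
\end{tabular}
\end{center}
At $p\in\{4,6,\dots\}$, the bounds still match for large $T$ if $V\ge4d^4$.

\textbf{Remark.} \textit{(Comparison under PH)} Taking $V=0$ and $p=1$ gives
\[
\Reg(T)=\tilde O\big(\sqrt{dT\min\{\log K,d\}}+d^4+dW\big).
\]
Suppose also that $\Lambda_0(\tau_0)\ge q$ and $f(S)=S(\tau_0)$. The slope of $u\mapsto\exp\{-\Lambda_0(\tau_0)e^u\}$ is then bounded away from zero on $[-B,B]$. The same bound therefore holds for the cumulative log-hazard gap, which is the quantity bounded in \cite{xu}.

The two sets of hypotheses are not nested. Their eigenvalue condition concerns the data that the algorithm collects, and it implicitly restricts censoring and delay. We restrict these directly, through $q$ and $W$, and require no diversity of the features. Our guarantee is for a different algorithm, and because of the additive terms it improves on $d\sqrt T$ only when $T$ is large relative to $d^6+W^2$.

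\section{Summary and Future Work}
Survival bandits admit $\sqrt T$ regret without proportional hazards or an eigenvalue condition. The roughness of the coefficient path determines the power of the dimension, and paths of finite $p$-variation with $p<4$ have the same leading rate as constant ones.

Several questions remain. We have not determined the exact power of $d$ at $p\in\{4,6,\dots\}$ for fixed $V$, nor optimized the additive terms or the dependence on $B$ and $q$. The analysis does not cover features chosen in response to past outcomes, or an unknown $p$. Finally, our results are theoretical, and the algorithm has not been tested on data.

\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Proof of Theorem \ref{thm:band}}\label{app:band}
Write $G=G_J$ and $\|v\|_A^2=\bar v^\top Av$. We use two published inequalities.
\begin{itemize}
\item \emph{Matrix Chernoff} \cite{tropp}. Let $Z$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $1/M$, with $\E Z\succeq q\,\mathrm{Id}$. Then $\Pp(\lambda_{\min}(Z)\le q/2)\le De^{-qM/8}$.
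\item \emph{Freedman} \cite{freedman}. Let a martingale start at zero, with increments at most $b$ in absolute value and predictable variation at most $v$. Its maximum modulus exceeds $\sqrt{2vu}+bu$ with probability at most $2e^{-u}$.
\end{itemize}

\textbf{Step 1.} Control the grid and the risk sets.

Assumption~\ref{as} gives $\Lambda_0(\tau_0)\le e^B\log(1/q)$. A subject's observed event time has sub-density $\Pp(C_i\ge s)S(s\mid X_i)e^{X_i^\top\beta(s)}$ with respect to $\Lambda_0$. This lies in $[qe^{-B},e^B]$, and ties have probability zero.

Cut $[0,\tau_0]$ into consecutive small cells of $\Lambda_0$-mass $e^{-B}h/8$. Separately, cut it into large cells of mass $4e^Bh/q$. The last cell of each partition may be incomplete. The grid sample has at most $N/8$ expected events in a small cell, and at least $4N$ in a complete large cell. There are $O(T)$ cells and $N\ge c_2r$. By the scalar Chernoff bound, for large $c_2$ the following holds with probability at least $1-T^{-3}$: every small cell has fewer than $N/2$ events, and every complete large cell has more than $N$.

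A bin has exactly $N$ events. It therefore contains a complete small cell and no complete large cell. The remainder $(s_m,\tau_0]$ contains no complete large cell either. Hence
\begin{equation}\label{eq:grid}
\Lambda_0(I_j)\asymp h\quad(j\le m),\qquad\Lambda_0((s_m,\tau_0])\lesssim h .
\end{equation}
From now on we condition on a grid satisfying \eqref{eq:grid}. This does not affect the subjects in $J$.

Call bin $j$ \emph{regular} if $G_{\mathcal R_j}\succeq(q/2)G$. Every risk set contains $J'=\{i\in J:Y_i\wedge C_i\ge\tau_0\}$. Apply the matrix Chernoff bound to $G^{-1/2}G_{J'}G^{-1/2}$, splitting its deterministic part $G^{-1}$ into $M$ equal summands. The other summands have norm at most $1/M$ because $J$ is balanced. Thus all bins are regular with probability at least $1-De^{-qM/8}\ge1-T^{-3}$.

\textbf{Step 2.} Approximate each bin by a log-linear model.

Put $\lambda_j(x)=h^{-1}\int_{I_j}e^{x^\top\beta}d\Lambda_0$ and $\omega_j=\sup_{s,s'\in I_j}\|\beta(s)-\beta(s')\|_2$. We claim that some $\theta_j\in\R^D$ satisfies
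\begin{equation}\label{eq:approx}
\|\theta_j\|_2\lesssim1,\qquad\sup_{\|x\|_2\le1}\big|\lambda_j(x)-e^{\phi(x)^\top\theta_j}\big|\lesssim\omega_j^{k+1}.
\end{equation}
Let $Z=\beta(s)$, with $s$ drawn from $\Lambda_0$ normalized on $I_j$. Let $\kappa_n$ be the $n$-th cumulant tensor of $Z$, and take
\[
\theta_j=\sqrt{k+1}\,\big(\log\{\Lambda_0(I_j)/h\},\ \kappa_1,\ \kappa_2/2!,\ \dots,\ \kappa_k/k!\big).
\]
The tensor $\kappa_n$ is a linear combination of tensor products of moments, with coefficients depending only on $n$. Each product has Euclidean norm at most $B^n$. Together with \eqref{eq:grid}, this gives $\|\theta_j\|_2\lesssim1$.

Apply Taylor's theorem to $u\mapsto\log\E e^{ux^\top Z}$ on $[0,1]$. It shows that $(k+1)!\{\log\lambda_j(x)-\phi(x)^\top\theta_j\}$ is the $(k+1)$-th cumulant of $x^\top Z$ under an exponentially tilted law. This cumulant is shift invariant, and $x^\top Z$ lies in an interval of length $\omega_j$. So it is $O(\omega_j^{k+1})$. Both $\log\lambda_j(x)$ and $\phi(x)^\top\theta_j$ are $O(1)$, and \eqref{eq:approx} follows.

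The bound on $\|\theta_j\|_2$ does not involve $c_2$. We fix $c_1$ so that $c_1\ge2e^{\|\theta_j\|_2}$ always holds.

\textbf{Step 3.} Bound all derivatives of the local regression.

Fix a regular bin $j$ and $x\in\mathcal X$, and suppress them in the notation. Let $z=\phi(x)$, $u_*=\Psi(\theta_j)$, $F_*=F(u_*)=e^{z^\top\theta_j}$ and $w_i=e^{z_i^\top\theta_j}$. By regularity,
\[
H:=\mathrm{Id}+\sum_{i\in\mathcal R}w_iz_iz_i^\top\succeq\alpha G,\qquad\alpha=(q/2)e^{-\|\theta_j\|_2}\asymp1 .
\]
Define the Hilbert norm $|v|=6\|v\|_{G^{-1}}/(\alpha\sqrt M)$ on $\mathbb C^D$.

\begin{lemma}\label{lem:hol}
The function $F$ extends holomorphically to $\{u\in\mathbb C^D:|u-u_*|<1\}$, and $|F(u)-F_*|\le F_*/2$ there. For real $u$ with $|u-u_*|\le1/2$ and all $n\ge1$,
\begin{equation}\label{eq:der}
\frac1{n!}\big|F^{(n)}(u)[v_1,\dots,v_n]\big|\le\frac{F_*}2\,6^n\,|v_1|\cdots|v_n| .
\end{equation}
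\end{lemma}
\begin{proof}
With $\psi(y)=e^y-1-y$, the equation $\Psi(\theta_j+\delta)=u_*+v$ reads
\[
\delta=\mathcal T_v(\delta):=H^{-1}\Big\{v-\sum_{i\in\mathcal R}w_iz_i\,\psi(z_i^\top\delta)\Big\}.
\]
On the complex ball $\|\delta\|_H\le\sqrt{\alpha M}/3$, covering and balance give $|z^\top\delta|\le1/3$ and $|z_i^\top\delta|\le1/3$. For $|y|\le1/3$ we have $|\psi'(y)|\le e^{1/3}-1<1/2$. Also $\|\sum_iw_iy_iz_i\|_{H^{-1}}^2\le\sum_iw_i|y_i|^2$ for all scalars $y_i$. Hence $\mathcal T_v$ is $\frac12$-Lipschitz on this ball in $\|\cdot\|_H$.

If $|v|<1$, then $\|\mathcal T_v(0)\|_H=\|v\|_{H^{-1}}<\sqrt{\alpha M}/6$, so $\mathcal T_v$ maps the ball into itself. Its iterates from $0$ are holomorphic in $v$, are real for real $v$, and converge uniformly to a fixed point $\delta(v)$. The required extension is $F_*e^{z^\top\delta(v)}$, which is within $F_*/2$ of $F_*$.

Cauchy's estimate gives $|F^{(n)}(u)[v,\dots,v]|/n!\le(F_*/2)(2|v|)^n$. Polarization costs a factor of at most $n^n/n!\le3^n$, which proves \eqref{eq:der}.
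\end{proof}

\textbf{Step 4.} Bound the bias and variance in one bin.

Let $\mathcal F_j$ be generated by the identities, exit times, event indicators and labels of the subjects $i\in J$ with $Y_i\wedge C_i\le s_j$. Then $\hat F_j(x)$ is $\mathcal F_j$-measurable, and $\mathcal R_j$ is $\mathcal F_{j-1}$-measurable. Define the deterministic quantity
\[
\varepsilon_j=\frac1{\sqrt M}+\sqrt{Dr}\,\omega_j^{k+1}+\frac{DrN^2}M+\frac1M\sum_{i\in J}\Pp(C_i\in I_j).
\]
\begin{lemma}\label{lem:bin}
If bin $j$ is regular, then
\[
\big|\E[\hat F_j(x)\mid\mathcal F_{j-1}]-\lambda_j(x)\big|\lesssim\varepsilon_j,\qquad\mathrm{Var}(\hat F_j(x)\mid\mathcal F_{j-1})\lesssim r/N+\varepsilon_j .
\]
\end{lemma}
\begin{proof}
Both $\hat F$ and $\lambda_j(x)$ are $O(1)$, so we may assume that $\varepsilon_j$ is below a small constant. Condition on $\mathcal F_{j-1}$.

\emph{The mean of the statistic.} The subjects in $\mathcal R$ are independent, with independent uniform labels. Subject $i$ has an observed event in $I_j$ with probability
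\[
\pi_i=\int_{I_j}\frac{\Pp(C_i\ge s)}{\Pp(C_i>s_{j-1})}\cdot\frac{S(s\mid X_i)}{S(s_{j-1}\mid X_i)}\,\Lambda(ds\mid X_i)\lesssim h .
\]
The first ratio lies in $[1-\Pp(C_i\in I_j)/q,\,1]$, and the second lies in $[1-O(h),\,1]$. By \eqref{eq:approx},
\begin{equation}\label{eq:pi}
|\pi_i/h-w_i|\lesssim(\omega_j^{k+1}+h)+\Pp(C_i\in I_j).
\end{equation}
Each $U_n$ has mean $\mu=h^{-1}\sum_{i\in\mathcal R}\pi_iz_i$, and $\mu-u_*=\sum_{i\in\mathcal R}(\pi_i/h-w_i)z_i-\theta_j$. For any scalars $y_i$,
\[
\Big\|\sum_{i\in J}y_iz_i\Big\|_{G^{-1}}\le\min\big\{\|y\|_2,\ M^{-1/2}\|y\|_1\big\}.
\]
Split each coefficient $\pi_i/h-w_i$ according to the two terms of \eqref{eq:pi}. Use the $\ell_2$ bound for the first part and the $\ell_1$ bound for the second. Since $|J|\le8DrM$, we get $|\mu-u_*|\lesssim\varepsilon_j$. We may therefore assume $|\mu-u_*|\le1/24$. Then \eqref{eq:approx} and \eqref{eq:der} give
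\begin{equation}\label{eq:Fmu}
|F(\mu)-\lambda_j(x)|\lesssim\varepsilon_j .
\end{equation}

\emph{Poisson coupling.} A Bernoulli$(\pi_i)$ variable can be coupled with a Poisson$(\pi_i)$ variable so that they differ with probability at most $\pi_i^2$. Replace the event indicators by such independent Poisson counts, and label each Poisson event independently and uniformly. The joint law of $U_0,\dots,U_r$ changes in total variation by at most $\sum_i\pi_i^2\lesssim DrN^2/M$. As $\hat F$ is bounded, its mean and variance change by $O(\varepsilon_j)$. We may thus work in the Poisson model, where $U_0,\dots,U_r$ are i.i.d.\ with mean $\mu$.

\emph{Concentration.} Let $L$ be a real linear functional with $|L(v)|\le|v|$. Then $|L(z_i)|\lesssim1/M$ and $\sum_{i\in J}L(z_i)^2\lesssim1/M$. So $L(U_n)$ is compound Poisson with jumps of size $O(r/N)$, and
\begin{equation}\label{eq:lin}
\mathrm{Var}\,L(U_n)=\frac{r+1}{h^2}\sum_{i\in\mathcal R}\pi_iL(z_i)^2\lesssim\frac rN .
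\end{equation}
Bernstein's inequality gives $\Pp(L(U_n-\mu)>1/48)\le e^{-cN/r}$, with $c>0$ independent of $c_2$. Take a union bound over a $\frac12$-net of the unit functionals, of size at most $5^D$. Separately, sum \eqref{eq:lin} over an orthonormal basis. For large $c_2$, these give
\begin{equation}\label{eq:conc}
\Pp(|U_n-\mu|>1/24)\le T^{-3},\qquad\E|U_n-\mu|^2\le24^{-2}.
\end{equation}

\emph{The Taylor sum.} Condition further on $U_0$, with $|U_0-\mu|\le1/24$. The vectors $v_n=U_n-U_0$, $n\ge1$, are independent, with mean $\mu-U_0$ and $\E|v_n|^2\le12^{-2}$. By multilinearity, $\E\tilde F$ is the Taylor polynomial of $F$ of degree $r$ at $U_0$, evaluated at $\mu$. Lemma~\ref{lem:hol} gives $|\E\tilde F-F(\mu)|\lesssim4^{-r}\le1/M$.

For $1\le i\le r$, the sum $\tilde F$ is affine in $v_i$. By \eqref{eq:der}, its linear part has dual norm at most
\[
\frac{F_*}2\sum_{n=i}^r6^n\prod_{1\le i'\le n,\ i'\ne i}|v_{i'}| .
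\]
This random variable is independent of $v_i$ and has $L^2$ norm $O(2^{-i})$. The Efron--Stein inequality and \eqref{eq:lin} yield $\mathrm{Var}\,\tilde F\lesssim(r/N)\sum_i4^{-i}\lesssim r/N$.

\emph{Projection.} If all $|U_n-\mu|\le1/24$, then $|\tilde F-F_*|\le(F_*/2)\sum_{n\ge0}2^{-n}=F_*$, and so $\hat F=\tilde F$. By \eqref{eq:conc}, the conditional probability that $\hat F\ne\tilde F$ is at most $rT^{-3}\le1/M$. Since $|\hat F-\tilde F|\le|\tilde F|$ and $\E\tilde F^2\lesssim1$, Cauchy--Schwarz gives $\E|\hat F-\tilde F|\lesssim M^{-1/2}$. Moreover, projection does not increase the distance to $F(\mu)\in[0,c_1]$.

The excluded values of $U_0$ have probability at most $1/M$. Removing the conditioning on $U_0$, we obtain $|\E\hat F-F(\mu)|\lesssim M^{-1/2}$ and $\E(\hat F-F(\mu))^2\lesssim r/N+1/M$. Together with \eqref{eq:Fmu}, this proves the lemma.
\end{proof}

\textbf{Step 5.} Summary.

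The bins are disjoint, so $\sum_j\omega_j^p\le V^p$ and $\sum_j\Pp(C_i\in I_j)\le1$. We also have $\omega_j\le2B$, $p\gamma\le k+1$ and $m\le1/h$. H\"older's inequality gives
\[
h\sum_j\omega_j^{k+1}\lesssim h\sum_j\omega_j^{p\gamma}\le hm^{1-\gamma}V^{p\gamma}\le(hV^p)^\gamma .
\]
Consequently,
\[
\bar\varepsilon:=h\sum_j\varepsilon_j\lesssim M^{-1/2}+\sqrt{Dr}\,(hV^p)^\gamma+DrN^2/M .
\]
Consider the martingale with increments $h\,\mathbf 1\{j\text{ regular}\}(\hat F_j(x)-\E[\hat F_j(x)\mid\mathcal F_{j-1}])$. These are bounded by $c_1h$. By Lemma~\ref{lem:bin}, the predictable variation is $O(r/M+h\bar\varepsilon)$. Apply Freedman's inequality with $u=\log(2K'T^3)$, and take a union bound over $\mathcal X$. With probability at least $1-T^{-3}$, all these martingales are uniformly $O(\sqrt{r\iota/M}+\bar\varepsilon+h\iota)$.

When all bins are regular, the conditional biases add $O(\bar\varepsilon)$. By \eqref{eq:grid}, times between or beyond the grid points add $O(h)$. Finally, $\iota\lesssim Dr$, so both $h\iota$ and $DrN^2/M$ are $O(D^3r^5/M)$. This proves the stated bound for $|\log\hat S-\log S|$, which dominates $|\hat S-S|$. \qed

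\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
In Steps 1 and 2 we fix a layer and write $M=M_\ell$. For any set $J$ of subjects, let $\Phi(J)=\log\det G_J$. Then $0\le\Phi(J)\le\log_2\det G_J\le D\log_2(1+T)\le2Dr$.

\textbf{Step 1.} The pool has at most $8DrM$ subjects.

Let $J$ be the core of a set $P$. We claim that
\begin{equation}\label{eq:peel}
\Phi(J\cup A)-\Phi(J)\ge|A|/M\qquad\text{for all }A\subseteq P\setminus J .
\end{equation}
If $A$ is nonempty, then $J\cup A$ is not balanced, so it contains some $i$ with $z_i^\top G_{J\cup A}^{-1}z_i>1/M$. Since $J$ is balanced, $i\in A$. Deleting $i$ multiplies the determinant by $1-z_i^\top G_{J\cup A}^{-1}z_i\le e^{-1/M}$. Induction on $|A|$ proves \eqref{eq:peel}.

Now suppose that admitting subject $i$ enlarges the core from $J$ to $J\cup A$, with $A$ nonempty and disjoint from $J$. Maximality of $J$ forces $i\in A$. Apply \eqref{eq:peel} to $A\setminus\{i\}$ in the old pool, and apply \eqref{eq:admit} to $i$. This gives
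\[
\Phi(J\cup A)-\Phi(J)\ge\max\Big\{\frac{|A|-1}M,\ \log\Big(1+\frac1{2M}\Big)\Big\}\ge\frac{|A|}{4M}.
\]
Sum over all enlargements, and then apply \eqref{eq:peel} to the part of the pool outside the final core. We obtain $|P_\ell|\le4M\Phi(P_\ell)\le8DrM$.

\textbf{Step 2.} The layer receives $O(Dr(M+W))$ subjects.

At most $M$ subjects join the grid sample, and at most $W$ are never processed. It remains to count discarded subjects.

Let $i$ be discarded, and let $G\preceq G'$ be the core matrices at its entry and at its processing. Then $z_i^\top G^{-1}z_i>1/M\ge2z_i^\top(G')^{-1}z_i$. So all eigenvalues of $G^{-1/2}G'G^{-1/2}$ are at least $1$, and one exceeds $2$. Hence $\det G'>2\det G$.

The integer $\lfloor\log_2\det G_{J_\ell}\rfloor$ therefore increased during the processing of some earlier subject $j$ who was still unprocessed in round $i$. For this subject, $\tau_j\le\tau_i<\tau_j+\tau_0$. At most $2Dr$ subjects $j$ cause such an increase, and each accounts for at most $W$ subjects $i$. Thus at most $2DrW$ subjects are discarded.

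\textbf{Step 3.} All estimates are accurate.

Give each subject $r$ independent copies of its potential outcomes and label, and use copy $\ell$ when the subject is assigned to layer $\ell$. The layer and action are chosen before the outcome is drawn, so the law of the experiment is unchanged. Let $\mathcal O_\ell$ be generated by all copies with index below $\ell$.

We show by induction on $\ell$ that the rounds reaching layer $\ell$, and their active sets, are $\mathcal O_\ell$-measurable. This is clear for $\ell=1$. Given these rounds and sets, the assignments and actions of layer $\ell$ depend only on features and entry times. So do the memberships of its grid sample, pool and core at every round. All of these are therefore $\mathcal O_\ell$-measurable. The eliminations made in layer $\ell$ are then $\mathcal O_{\ell+1}$-measurable, which completes the induction.

Conditionally on $\mathcal O_\ell$, each use of \eqref{eq:est} in layer $\ell$ thus has a fixed design, fixed targets and independent subjects. By Step 1, Theorem~\ref{thm:band} applies. By \eqref{eq:M} and $\gamma>1/2$, its error bound is at most $2^{-\ell}$ when $c_3$ is large. There are at most $Tr\le T^2$ pairs $(t,\ell)$. Hence, with probability at least $1-3/T$, every value estimate made in every layer $\ell$ is accurate to $2^{-\ell}$. The complementary event contributes at most $3$ to the regret.

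\textbf{Step 4.} Summary.

When all estimates are accurate, the best retained action is never deactivated. Any action surviving layer $\ell$ is within $4\cdot2^{-\ell}$ of it. The value is $O(1)$-Lipschitz in the feature, so the initial reduction to $K'$ actions loses $O(1/T)=O(2^{-r})$ per round. A subject assigned to layer $\ell$ therefore incurs regret $O(2^{-\ell})$. For $\ell=1$ this holds because values differ by at most $1$.

Put $Q=Dr^2\iota$ and $Q'=V^pD^3r^5$. By Step 2 and \eqref{eq:M}, for any $\epsilon\in(0,1]$ the layers with $2^{-\ell}\ge\epsilon$ contribute at most a constant times
\begin{equation}\label{eq:sum}
Dr\sum_{\ell\le r:\ 2^{-\ell}\ge\epsilon}2^{-\ell}(M_\ell+W)\lesssim\frac Q\epsilon+Q'\epsilon^{1-1/\gamma}+D^4r^7+DrW .
\end{equation}
The other layers contribute $O(T\epsilon)$. Choose $\epsilon=\max\{(Q/T)^{1/2},(Q'/T)^\gamma\}$. If $\epsilon\le1$, the first two terms on the right of \eqref{eq:sum} are each at most $T\epsilon$. If $\epsilon>1$, the regret is trivially at most $T\epsilon$. Since $D\asymp d^k$ and $r\asymp\log T$, the first claim follows.

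Under the gap condition, take $\epsilon$ to be a small constant multiple of $\Delta$. The layers with $2^{-\ell}<\epsilon$ then play only optimal actions, and \eqref{eq:sum} gives the second claim. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Auxiliary symbols in this section are local to it. Take $\Lambda_0(s)=s$, $\tau_t=t$ and $C_t(a)=1$. We bound the average regret under a prior, so we may assume that the learner is deterministic. After each choice we reveal an entire Poisson process on $[0,1]$ with intensity $e^{X_t^\top\beta(s)}$. Its first point, if any, is the event time, so this only helps the learner.

\textbf{Step 1.} Construct the contexts.

Let $d'=\lfloor d/k\rfloor$ and $b=\min\{\lfloor\log_2K\rfloor,d'\}$. Choose $k$ disjoint groups of $d'$ coordinates. In the first group choose $\lfloor d'/b\rfloor$ disjoint blocks of size $b$. A \emph{type} consists of one block $\mathcal B$ and coordinates $i_2,\dots,i_k$, one from each other group. Its actions have features
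\[
x(\epsilon)=\frac1k\Big(\frac1b\sum_{i\in\mathcal B}\epsilon_ie_i+e_{i_2}+\dots+e_{i_k}\Big),\qquad\epsilon\in\{-1,1\}^{\mathcal B},
\]
with repetitions if $K>2^b$. Note that $\|x(\epsilon)\|_1=1$.

The type owns the $b$ sets $H_i=\{i,i_2,\dots,i_k\}$, $i\in\mathcal B$. Let $\mathcal H$ collect these sets over all types, and put $g=|\mathcal H|$. Then $g\asymp d^k$ and $b\le g\le d^k$. Each $H\in\mathcal H$ lies in the support of exactly one type. Present each of the $g/b$ types $n=\lfloor Tb/g\rfloor$ times, and use zero features in the remaining rounds. Thus $Tb/(2g)\le n\le T$.

Let $\sigma$ be uniform on $\{-1,1\}^{\mathcal H}$, and let $P_\sigma$ be the law of the observations given $\sigma$. Call a chosen sign \emph{wrong} if $\epsilon_i=\sigma_{H_i}$. We will ensure that
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_\sigma\,\|\,P_{\sigma'})\le1/2\quad\text{whenever $\sigma$ and $\sigma'$ differ in one entry.}
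\end{equation}
By Pinsker's inequality, each chosen sign is then wrong with probability at least $1/4$. The expected number of wrong signs is at least $ng/4$. It suffices to show that the average regret is $\gtrsim g\sqrt n\asymp\sqrt{gbT}$. Below, $c_0\le1/2$ is a small constant, and implicit constants do not depend on it.

If $p<4$, then $k=1$. Take the constant coefficient $\beta=c_0b\,n^{-1/2}\sigma$, with zeros in the unused coordinates. Its squared norm is at most $d^3/T\le1$. Flipping one entry changes the log intensity by $2c_0/\sqrt n$ in $n$ rounds. By the chain rule the divergence is $O(c_0^2)$, so \eqref{eq:KL} holds for small $c_0$. Each wrong sign raises the log hazard by $2c_0/\sqrt n$, and all log hazards lie in $[-1,1]$. The regret is therefore $\gtrsim c_0g\sqrt n$. From now on, assume $p\ge4$.

\textbf{Step 2.} Encode the signs in the $k$-th moments of the path.

Set $m=2Tbg$, and define $a>0$ by $a^k=c_0gb/\sqrt n$. Then $a\le d^2T^{-1/(2k)}$. Write $\xi^H=\prod_{i\in H}\xi_i$. Given $\sigma$, draw $\xi_1,\dots,\xi_m\in\{-1,1\}^d$ independently from
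\[
\mu_\sigma(\xi)=2^{-d}\Big(1+g^{-1}\sum_{H\in\mathcal H}\sigma_H\xi^H\Big).
\]
Let $w(u)=\min\{2u,2-2u\}$. On the $j$-th cell $[(j-1)/m,j/m]$, put $\beta(s)=a\,w(ms-j+1)\,\xi_j$. We have $\|\beta(s)\|_2\le a\sqrt d\le c_4^{-1/(2k)}\le1$. Also, using $m\le2Td^{k+1}$ and $k+1\le p$,
\[
\|\beta(s)-\beta(s')\|_2\le2a\sqrt d\,\min\{1,m|s-s'|\}\le4d^4T^{1/p-1/(2k)}|s-s'|^{1/p}\le V|s-s'|^{1/p}.
\]
So every realization satisfies Assumption~\ref{as}.

\textbf{Step 3.} Verify \eqref{eq:KL}.

Let $\sigma$ and $\sigma'$ differ at $H$. As the reference law, take $T$ independent Poisson processes of unit rate. When $\beta(s)=w(ms-j+1)u$ on cell $j$, that cell contributes the likelihood factor
\[
L_j(u)=e^{y^\top u}E(u),\qquad E(u)=\exp\Big\{-\frac1m\sum_{t=1}^T\int_0^1\big(e^{w(v)X_t^\top u}-1\big)dv\Big\}.
\]
Here $y=\sum w(ms-j+1)X_t$, where the sum is over all subjects $t$ and their points $s$ in cell $j$. Put $L_{j,\sigma}=\sum_\xi\mu_\sigma(\xi)L_j(a\xi)$. The prior is a product over cells, so $P_\sigma$ has density $\prod_jL_{j,\sigma}$. Hence
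\[
\mathrm{KL}(P_\sigma\,\|\,P_{\sigma'})=\sum_{j=1}^m\E_\sigma\log(L_{j,\sigma}/L_{j,\sigma'}).
\]

The factors interact through the adaptive actions. To separate them, fix $j$ and condition on the potential points of all subjects, under all actions, in all other cells. These are independent of $\xi_j$ and of the potential points in cell $j$. Each $X_t$ is now a function of the points that earlier subjects have in cell $j$. Thus $L_{j,\sigma}$ and $L_{j,\sigma'}$ are probability densities for the observations in cell $j$, relative to the unit-rate law $P^0$. The first is their conditional density under $\sigma$. The conditional expectation of the $j$-th term is therefore a Kullback--Leibler divergence, and it is at most
\[
\chi_j^2:=\E_{P^0}\big[(L_{j,\sigma}-L_{j,\sigma'})^2/L_{j,\sigma'}\big].
\]

Let $Z$ be the total number of points in cell $j$. Under $P^0$ it is Poisson with mean $\nu=T/m\le1/2$. Fix the observations, and hence the actions. On the cube $[-a,a]^d$ we have $|y^\top u|\le Z$ and $E(u)\asymp1$. All partial derivatives of $E$ of orders $1$ to $k$ are $O(\nu)$ there. In particular, $L_{j,\sigma'}\gtrsim e^{-Z}$.

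Let $\partial_H$ differentiate once in each coordinate of $H$. The mixed difference $2^{-d}\sum_\xi\xi^HL_j(a\xi)$ equals $a^k$ times an average of $\partial_HL_j$ over points of the cube. By the Leibniz rule,
\[
|L_{j,\sigma}-L_{j,\sigma'}|\lesssim\frac{a^k}g\,e^Z\Big\{\prod_{i\in H}|y_i|+\nu(1+Z)^k\Big\}.
\]
The product vanishes if $Z=0$, and it is always at most $Z^k$. If $Z=1$, it vanishes unless the point belongs to one of the $n$ subjects whose type owns $H$. That event has $P^0$-probability at most $n/m$, and on it the product is at most $1/b$. Since $\E_{P^0}[e^{3Z}Z^{2k};Z\ge2]\lesssim\nu^2$, we get
\[
\chi_j^2\lesssim\frac{a^{2k}}{g^2}\Big(\frac n{mb^2}+\nu^2\Big)\le\frac{2a^{2k}n}{g^2mb^2}=\frac{2c_0^2}m .
\]
The second inequality uses $\nu^2=T/(2bgm)\le n/(mb^2)$. Summing over $j$ proves \eqref{eq:KL} for small $c_0$.

\textbf{Step 4.} Summary.

For $u\in\R^d$,
\[
\sum_\xi\mu_\sigma(\xi)e^{u^\top\xi}=\Big(\prod_{i=1}^d\cosh u_i\Big)\Big(1+g^{-1}\sum_{H\in\mathcal H}\sigma_H\prod_{i\in H}\tanh u_i\Big).
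\]
Substitute $u=a\,w(v)\,x(\epsilon)$ and integrate over $v\in[0,1]$. Only the sets owned by the current type contribute, so
\[
\bar\Lambda(\epsilon):=\E[\Lambda(1\mid x(\epsilon))\mid\sigma]=A+\Gamma\sum_{i\in\mathcal B}\sigma_{H_i}\epsilon_i,\qquad\Gamma\gtrsim\frac{a^k}{gb}=\frac{c_0}{\sqrt n}.
\]
Here $A$ and $\Gamma$ do not depend on $\epsilon$ or $\sigma$, and $\bar\Lambda(\epsilon)\in[1/e,e]$. Each wrong sign thus lowers $e^{-\bar\Lambda}$ by $\gtrsim c_0/\sqrt n$.

Given $\sigma$, the variable $\Lambda(1\mid x(\epsilon))$ is an average of $m$ independent variables in $[e^{-a},e^a]$. Hoeffding's lemma and the sub-Gaussian maximal inequality over the $2^b$ actions give
\[
\E\max_\epsilon|\Lambda(1\mid x(\epsilon))-\bar\Lambda(\epsilon)|\lesssim a\sqrt{b/m}\le a/\sqrt n .
\]
In each of the $ng/b$ rounds with a type, compare the chosen action with the action that has no wrong signs. The average regret is at least $(c'c_0-c''a)\,g\sqrt n$, for constants $c',c''>0$ depending only on $p$. Since $a\le c_4^{-1/(2k)}$, a large enough $c_4$ makes this at least $\frac12c'c_0\,g\sqrt n$. Some realization of $\beta$ has at least the average regret, which completes the proof. \qed

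\end{document}
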